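\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,float}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\def\calA{{\mathcal A}}
\def\calI{{\mathcal I}}
\def\E{{\mathbb E}}
\def\one{{\mathbf 1}}
\def\diag{{\mathrm{diag}}}

\title{The Complexity of Local Minimizers in SCAD and MCP Regression under Discrete and Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask when a local minimizer of SCAD or MCP penalized least squares can be computed. Let the columns of the design have unit norm, and let $\kappa<1$ be the concavity of the penalty. The problem is convex when the eigenvalues of the Gram matrix are at least $\kappa$. First we construct designs whose smallest eigenvalue is arbitrarily close to $\kappa$, and for which it is NP-hard, under randomized reductions, to approximate the support of any local minimizer up to a small constant fraction of the coordinates. One instance is hard for every regularization parameter in an interval of any prescribed ratio. The hardness persists under i.i.d.\ centered noise with finitely many rational values, such as random signs, whose amplitude is at most a small multiple of $\lambda/\sqrt{\log p}$. Then we show that Gaussian noise removes this obstruction. If the design has full column rank, and its condition number, the signal size, the noise level and its reciprocal are polynomially bounded in units of $\lambda$, then a random continuation in the data finds an exact strict local minimizer with high probability in quasi-polynomially many arithmetic operations. This guarantee extends to underdetermined designs under a sparse eigenvalue condition and a lower bound on $\lambda$.
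\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we determine how far computational guarantees for local minimizers in nonconvex sparse recovery can be extended. The data follow the linear model
\begin{equation}\label{eq:model}
y=\Psi x^\dag+\eta,
\end{equation}
where $\Psi\in\mathbb R^{n\times p}$ has columns $\psi_i$ of unit Euclidean norm and $\eta$ is noise. We write $G=\Psi^t\Psi$ and consider the functional
\begin{equation}\label{eq:J}
J(x)=\tfrac12\|\Psi x-y\|^2+\sum_{i=1}^p\rho_{\lambda,\tau}(x_i).
\end{equation}
Here $\rho_{\lambda,\tau}$ is either SCAD \cite{FL} with $\tau>2$ or MCP \cite{Z} with $\tau>1$. Their concavities are $\kappa=1/(\tau-1)$ and $\kappa=1/\tau$, respectively.

Huang, Jiao, Jin, Liu, Lu and Yang \cite{H} developed an active set method that seeks coordinate-wise minimizers of $J$ along a decreasing sequence of values of $\lambda$, starting from $\lambda_0=\|\Psi^ty\|_\infty$. They proved \cite[Theorem 3.1]{H} that such a point $x$, with support $\calA$, complement $\calI$ and dual variable $d=\Psi^t(y-\Psi x)$, is a local minimizer if
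\begin{equation}\label{eq:cert}
\Psi_\calA^t\Psi_\calA\succ\kappa I\qquad\text{and}\qquad\|d_\calI\|_\infty<\lambda.
\end{equation}
They also observed that the second condition holds almost surely when the design and the noise are Gaussian. This suggests that local minimizers might be computable well beyond \eqref{eq:cert}. Difficult values of $\lambda$ might be isolated, so that continuation steps over them, and difficult data might disappear once noise is present. We show that the first hope is false, and that the second depends on the law of the noise.

\subsection{Literature overview on the complexity of nonconvex sparse recovery}

First, global minimization with concave penalties is strongly NP-hard \cite{CGWY,CGWWYY}. These results leave open whether some local minimizer is easy to find. Under restricted eigenvalue and sparsity assumptions, local methods reach statistically accurate solutions \cite{LW,WLZ}, and for sufficiently strong signals they reach the oracle estimator \cite{FXZ}. Approximate second-order stationary points are studied in \cite{LYLY}. In general, an approximately stationary point need not be close to a local minimizer.

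Second, for quadratic programs, Murty and Kabadi \cite{MK} used copositivity to show that testing local minimality is hard. Ahmadi and Zhang \cite{AZ} proved that finding a local minimizer over a polytope is NP-hard, and Fearnley et al.\ \cite{FGHS} proved that finding a KKT point over a box is CLS-complete. The work \cite{AZ} is closest to our lower bound. We borrow from it the idea of a distinguished stationary point that is either the only local minimizer or not a local minimizer at all. In all three works, the reduction prescribes the linear term of the objective. In \eqref{eq:J}, that term varies with both $\lambda$ and $\eta$.

Third, smoothed analysis \cite{ST} studies worst-case instances under random perturbations. For example, local search for maximum cut takes quasi-polynomial time when the edge weights are perturbed \cite{ER}. Noise in \eqref{eq:model} perturbs only the linear term, and the variables are continuous. We know of no earlier quasi-polynomial bound for exact local minimizers of \eqref{eq:J} in this setting. Our analysis uses the principle that a random linear term separates competing solutions, which underlies the isolation lemmas of \cite{MVV,BV}.

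\subsection{Contributions}

We make two contributions.

First, we prove a lower bound that holds along the path and in the presence of noise; see Theorem \ref{thm:hard}. Fix $\epsilon>0$ and $R\ge2$. On designs with $\|G-I\|\le1-\kappa+\epsilon$, it is NP-hard to approximate the support of a local minimizer, even if the algorithm may choose any $\lambda\in[\lambda_0/R,\lambda_0/(\tau+2)]$. This holds for exact data. Under randomized reductions, it also holds for centered i.i.d.\ noise with finitely many rational values and amplitude at most $c\lambda/\sqrt{\log p}$. The constant $1-\kappa$ is sharp.

Second, we show that Gaussian noise changes the answer; see Theorem \ref{thm:easy}. For designs of full column rank with polynomially bounded parameters, an exact strict local minimizer can be found with high probability in $p^{O(\log p/\log\log p)}$ expected arithmetic operations. Thus any inverse polynomial lower bound on the eigenvalues can replace $\kappa$. The theorem also covers $p>n$, under a sparse eigenvalue condition and for sufficiently large $\lambda$. It applies to the very designs and signals of the lower bound. Hence two noise laws with the same variance, both sub-Gaussian, can lead to very different computational problems.

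\subsection{Organization of the paper}

Section \ref{sec:setting} collects the facts about the penalties that we need. Section \ref{sec:hard} states the lower bound, and Section \ref{sec:alg} presents the algorithm and its guarantee. The two theorems are proved in the appendix.

\section{Problem formulation}\label{sec:setting}

\subsection{Penalties and thresholding operators}

We abbreviate $\rho=\rho_{\lambda,\tau}$. Both penalties are even, vanish at zero, and satisfy
\[
\rho'(t)=\min\{\lambda,\kappa(\tau\lambda-t)_+\}\quad(t>0),\qquad 0<\kappa<1,\qquad\kappa\tau\ge1.
\]
Set $\kappa_0=0$ for SCAD and $\kappa_0=\kappa$ for MCP. Then
\begin{equation}\label{eq:pieces}
\rho'(t)=\lambda-\kappa_0t\ \text{ on }(0,\lambda),\qquad
\rho'(t)=\kappa\tau\lambda-\kappa t\ \text{ on }(\lambda,\tau\lambda).
\end{equation}
Let $\partial\rho(0)=[-\lambda,\lambda]$ and $\partial\rho(t)=\{\rho'(t)\}$ for $t\ne0$. Since $\rho(t)+\kappa t^2/2$ is convex,
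\begin{equation}\label{eq:mono}
(a-a')(t-t')\ge-\kappa(t-t')^2\qquad\text{for }a\in\partial\rho(t),\ a'\in\partial\rho(t').
\end{equation}

The thresholding operator $S(s)=\arg\min_t\{(t-s)^2/2+\rho(t)\}$ is characterized by $s-S(s)\in\partial\rho(S(s))$. It is continuous and piecewise affine. Its \emph{breakpoints} are $\pm\lambda$, $\pm\tau\lambda$ and, for SCAD, $\pm2\lambda$, so it has at most seven pieces. It vanishes on $[-\lambda,\lambda]$. Every other piece is mapped either with slope $1$ onto an interval where $\rho''=0$, or with slope $1/(1-\kappa)$ onto an interval where $\rho''=-\kappa$. We apply $S$ to vectors componentwise. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum.

\subsection{Coordinate-wise and local minimizers}

Along each coordinate, $J$ is strongly convex with modulus $1-\kappa$. Hence every local minimizer is a coordinate-wise minimizer. By \cite[Lemma 3.4]{H}, the latter are exactly the solutions of
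\begin{equation}\label{eq:opt}
x=S(x+d),\qquad d=\Psi^t(y-\Psi x),
\end{equation}
or equivalently of $d_i\in\partial\rho(x_i)$ for all $i$. We use the following standard refinement of \eqref{eq:cert}.

\begin{lemma}\label{lem:local}
Let $x$ solve \eqref{eq:opt} and have support $\calA$. Suppose that $\rho$ is a polynomial near each $x_i$, $i\in\calA$, that $H=\Psi_\calA^t\Psi_\calA+\diag(\rho''(x_i))_{i\in\calA}$ is positive definite, and that $\|d_\calI\|_\infty<\lambda$. Then $x$ is a strict local minimizer.
\end{lemma}
\begin{proof}
For small $\omega$,
\[
J(x+\omega)-J(x)\ge\tfrac12\omega_\calA^tH\omega_\calA+\big(\lambda-\|d_\calI\|_\infty-O(\|\omega\|)\big)\|\omega_\calI\|_1,
\]
which is positive unless $\omega=0$.
\end{proof}

\section{Hardness along the solution path}\label{sec:hard}

We reduce from the following form of the PCP theorem.

\begin{proposition}[\cite{F}]\label{prop:pcp}
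There is a rational $\gamma\in(0,1)$ with the following property. Consider CNF formulas with $m$ clauses, in which each clause has three distinct variables and each variable occurs in five clauses. It is NP-hard to distinguish satisfiable formulas (\emph{yes-instances}) from those in which no assignment satisfies more than $(1-\gamma)m$ clauses (\emph{no-instances}).
\end{proposition}

\begin{assumption}\label{ass:discrete}
The noise is $\eta_i=\sigma\zeta_i$, where the $\zeta_i$ are independent copies of a fixed centered random variable $\zeta$. This variable takes finitely many rational values in $[-1,1]$, with rational probabilities.
\end{assumption}

Random signs satisfy this assumption, and so does $\zeta=0$.

\begin{theorem}\label{thm:hard}
Fix SCAD or MCP with rational $\tau$, numbers $\epsilon>0$ and $R\ge2$, and a law $\zeta$ as in Assumption \ref{ass:discrete}. There are constants $c,C>0$ and a polynomial time construction with the following properties. Its input is a formula as in Proposition \ref{prop:pcp} with $m\ge C$, and a rational $\sigma\in[0,c/\sqrt{\log m}]$. Its output consists of a rational design $\Psi$ with unit columns, a rational signal $x^\dag$, and explicit index sets $\mathcal U(\lambda)$ for $\lambda\in[1/R,1]$, where
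\[
m\le p\le Cm,\qquad\|G-I\|\le1-\kappa+\epsilon.
\]
With probability at least $1-C/m$, and surely if $\sigma=0$, we have $1<\lambda_0\le\tau+2$, and the following hold simultaneously for all $\lambda\in[1/R,1]$.
\begin{itemize}
\item[$(\mathrm i)$] For a no-instance, every coordinate-wise minimizer of $J$ vanishes on $\mathcal U(\lambda)$.
\item[$(\mathrm{ii})$] For a yes-instance, every local minimizer of $J$ has at least $m/2$ nonzero entries in $\mathcal U(\lambda)$.
\end{itemize}
\end{theorem}

The proof is given in Appendix \ref{app:hard}. The construction produces a stationary point at which the dual slack $\lambda-d_i$ of each coordinate in $\mathcal U(\lambda)$ does not depend on $\lambda$. The slack depends on only four noise entries, and it vanishes when all four take their largest value. Thus a positive fraction of these coordinates remain degenerate throughout an interval of $\lambda$, and their interaction encodes the formula.

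\begin{corollary}\label{cor:hard}
Suppose that on these instances a randomized algorithm returns, with probability at least $2/3$, some $\lambda\in[1/R,1]$ and a set that differs in fewer than $m/4$ indices from the support of a local minimizer of $J$. If it runs in polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If it runs in quasi-polynomial time, then every problem in NP has a randomized quasi-polynomial time algorithm. For $\sigma=0$, a deterministic polynomial time algorithm gives $\mathrm P=\mathrm{NP}$.
\end{corollary}
\begin{proof}
Build the instance, sample the noise and run the algorithm. Accept if the returned set contains more than $m/4$ indices of $\mathcal U(\lambda)$.
\end{proof}

The spectral bound cannot be improved. If $\|G-I\|\le1-\kappa$, then $G\succeq\kappa I$, and minimizing $J$ is a convex quadratic program, which is solvable in polynomial time \cite{KTK}. With $R=10^8$, the hard interval contains every point below $\lambda_0/(\tau+2)$ of the grid used in the experiments of \cite{H}.

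\begin{remark}\label{rem:verify}
A single block of the construction, with $\lambda=1$ and $\sigma=0$, has an explicit coordinate-wise minimizer satisfying $\Psi_\calA^t\Psi_\calA\succ\kappa I$ and $\|d_\calI\|_\infty=\lambda$. It is a local minimizer for no-instances and is not one for yes-instances. Hence verification becomes coNP-hard as soon as equality is allowed in the second condition of \eqref{eq:cert}.
\end{remark}

\begin{remark}
The constructed designs have full column rank, and the theorem concerns optimization, not the estimation of $x^\dag$. One may append any diagonal block with unit columns and zero signal. Since $J$ separates over the blocks, (i) and (ii) persist. This gives instances with $p\gg n$ and a sparse signal with $O(m)$ nonzero entries.
\end{remark}

\section{Random continuation under Gaussian noise}\label{sec:alg}

\begin{assumption}\label{ass:gauss}
The noise is $\eta\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. For some integer $1\le k\le p$ and some $\mu,L>0$,
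\[
\mu\|v\|\le\|\Psi v\|\le L\|v\|\qquad\text{whenever }\|v\|_0\le2k.
\]
The algorithm is given $k$ and an integer
\[
B\ge\max\{B_0,\ n,\ p,\ 1/\mu,\ \sigma/\lambda,\ \lambda/\sigma,\ \|\Psi x^\dag\|/\lambda\},
\]
where $B_0$ is a sufficiently large constant depending only on $\kappa$.
\end{assumption}

No relation between $\mu$ and $\kappa$ is imposed, and the nonzero entries of $x^\dag$ may be arbitrarily small.

\subsection{The algorithm}

After rescaling we take $\lambda=1$. Define
\begin{equation}\label{eq:param}
\begin{gathered}
b=\lfloor\log_7B\rfloor,\qquad r=1+\lceil\log k/\log b\rceil,\qquad h_j=B^{-3-20j},\\
h=h_{r+1},\qquad K=(h_0/h)^2,\qquad\varepsilon=B^{-4}h,\qquad\theta=B^{-23}.
\end{gathered}
\end{equation}
Algorithm \ref{alg} keeps $\lambda$ fixed and moves the data along a random walk that ends at $y$. At each step it runs coordinate descent \cite{BH} from the best point stored so far. It finishes with one Newton step on the active set. We write $J(x;y)$ to show the dependence on the data, and we assign each breakpoint of $S$ to the adjacent piece nearer the origin.

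\begin{algorithm}[H]
\caption{Random continuation in the data}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $T$ uniformly from $\{K+1,\dots,2K\}$, and draw independent $g_1,\dots,g_T\sim\mathcal N(0,I_n)$. Set $y_t=y-h\sum_{i=t+1}^Tg_i$ and $\mathcal M=\{0\}$.
\FOR{$t=0,\dots,T$}
\STATE Choose $x\in\mathcal M$ minimizing $J(x;y_t)$.
\STATE For $i=1,\dots,p$, set $s_i=x_i+\psi_i^t(y_t-\Psi x)$ and then $x_i=S(s_i)$. Repeat this sweep until it changes $x$ by at most $\varepsilon$ in the $\ell^1$ norm. Call the result $(x_t,s_t)$, and add $x_t$ to $\mathcal M$.
\STATE Let $\calA$ be the support of $x_t$, and set $H_t=\Psi_\calA^t\Psi_\calA-\kappa P$. Here $P$ is the coordinate projection onto those $i$ for which $(s_t)_i$ lies in a piece of slope $1/(1-\kappa)$.
\STATE If $H_t-\theta I$ is not positive definite, use symmetric elimination to find $v$ supported on $\calA$ with $\|v\|_\infty=1$ and $v_\calA^tH_tv_\calA\le\theta\|v\|^2$. Add $x_t+h_rv$ to $\mathcal M$.
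\ENDFOR
\STATE Return $x^*$, where $x^*_\calA=(x_T)_\calA-H_T^{-1}\nabla_\calA J(x_T;y)$ and $x^*_\calI=0$. Report failure if $H_T$ is singular.
\end{algorithmic}
\end{algorithm}

\subsection{Exact local minimizers in quasi-polynomial time}

In the next theorem, an operation is an arithmetic operation or comparison on real numbers, or the drawing of one random number.

\begin{theorem}\label{thm:easy}
Let Assumption \ref{ass:gauss} hold, for SCAD or MCP. The expected number of operations of Algorithm \ref{alg} is
\[
B^{O(1+\log k/\log\log B)}.
\]
Outside an event of probability at most $1/B$, over the noise and the random walk, the following holds. If
\begin{equation}\label{eq:sparse}
k=p\qquad\text{or}\qquad k\lambda^2\ge2L^2(\|y\|+\lambda)^2,
\end{equation}
then $x^*$ satisfies the hypotheses of Lemma \ref{lem:local}. In particular, it is a strict local minimizer of $J$ for the observed data $y$.
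\end{theorem}

The proof, given in Appendix \ref{app:easy}, has two parts. Two stored points with nearly equal objective values but different fits force an expected decrease of the objective as the walk continues. The total decrease is bounded, so the iterates typically move slowly. It follows that over a short time only the coordinates near a breakpoint can change their piece. A union bound over these few possibilities shows that far fewer coordinates are near a breakpoint at the next finer scale. After $r$ scales, none are left.

\begin{remark}
The designs and signals of Theorem \ref{thm:hard}, with $\sigma$ of order $1/\sqrt{\log m}$, satisfy the remaining requirements of Assumption \ref{ass:gauss} with $k=p$ and $B=p^{O(1)}$. On these instances the noise $\pm\sigma$ makes the problem NP-hard, while the noise $\mathcal N(0,\sigma^2)$ permits a solution in $p^{O(\log p/\log\log p)}$ operations.
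\end{remark}

\section{Conclusions}

The concavity $\kappa$ in \eqref{eq:cert} is the exact spectral limit for computing local minimizers of SCAD and MCP regression in the worst case. Neither the freedom to choose $\lambda$ from a long path nor small discrete noise moves this limit. Under Gaussian noise of inverse polynomial size, it drops to an inverse polynomial if quasi-polynomial time is allowed.

Two questions remain open. We do not know whether the bound in Theorem \ref{thm:easy} can be made polynomial; the present bound is polynomial when $k\le(\log B)^{O(1)}$. We also do not know the complexity under Gaussian noise for designs without any sparse eigenvalue bound.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:hard}}\label{app:hard}

We may assume $\epsilon\le\kappa(1-\kappa)/16$. Let $\bar\zeta$ be the largest value of $\zeta$, and let $\pi_0>0$ be its probability. Put $\beta=\gamma/100$, and fix an integer $D\ge1$ with $(1-\pi_0^4)^D\le\beta/2$.

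\medskip\noindent\textbf{Step 1: a quadratic form for the formula.}
Make $D$ copies of each of the $3m$ occurrences of a literal, and index the $N=3Dm$ copies by $a$. For $u\in\mathbb R^N$, let $z_j$ be the sum of the entries that belong to clause $j$, and let $\bar z$ be the mean of the $z_j$. Define the symmetric matrix $Q$ by
\[
u^tQu=\sum_{j=1}^m(z_j-\bar z)^2+\sum_{(a,a')}u_au_{a'},
\]
where the last sum runs over ordered pairs of copies of opposite literals. Then $Q_{aa}=1-1/m$ and $\|Q\|_\infty\le11D$. Encoding constraints by a quadratic form on nonnegative vectors goes back to \cite{MS}; for a version with a constant gap, see \cite{BFM}.

\begin{lemma}\label{lem:gap}
If $u\ge0$, $u\ne0$ and $u^tQu\le3\beta\|u\|^2$, then $\|u\|_0\ge m/2$ and the formula is not a no-instance.
\end{lemma}
\begin{proof}
Let $q=u^tQu$. Since $\|u\|^2\le\sum_jz_j^2\le m\bar z^2+q$, we have $q\le4\beta m\bar z^2$. At most $4q/\bar z^2\le16\beta m$ clauses have $z_j<\bar z/2$, which gives the first claim. In each remaining clause, select a literal whose copies in that clause have total weight at least $\bar z/6$. Each pair of opposite selected literals contributes at least $\bar z^2/18$ to $q$, so there are at most $72\beta m$ such pairs. Discard one clause from each pair. The remaining selections are consistent, and they satisfy at least $(1-88\beta)m>(1-\gamma)m$ clauses.
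\end{proof}

\noindent\textbf{Step 2: the Gram matrix of one block.}
Until Step 6 we consider a single block, with variables $x=(u,v)\in\mathbb R^N\times\mathbb R^{4N}$. For rational constants $\xi,\nu>0$ to be chosen, put
\[
w=\frac1{2\kappa\tau}\le\frac12,\qquad
a_0=1-\kappa_0-2(1-\kappa)w^2\in\Big[\frac{1-\kappa}2,1\Big],\qquad
\alpha=\frac{a_0}{2\xi^2}-2\kappa\nu(1-2\beta).
\]
With $X=\xi(I-\nu Q)$ and blocks of size $N\times N$, define
\[
W=\begin{pmatrix}X\\-X\\-wI\\-wI\end{pmatrix},\qquad
H=(1-\kappa)I_{4N}+(1-\kappa-\alpha)\begin{pmatrix}0&I&0&0\\I&0&0&0\\0&0&0&0\\0&0&0&0\end{pmatrix}.
\]
Writing $\diag(\cdot)$ for the diagonal part of a matrix, set
\[
G_0=I-2(\kappa-\alpha)\big(X^2-\diag(X^2)\big),\qquad
G=\begin{pmatrix}G_0&-W^tH\\-HW&H+\kappa I\end{pmatrix}.
\]
The matrix $G$ has unit diagonal. The four blocks of $HW$ are $\alpha X$, $-\alpha X$, $-(1-\kappa)wI$ and $-(1-\kappa)wI$. Consequently,
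\begin{equation}\label{eq:W}
W^tW=2X^2+2w^2I,\qquad W^tHW=2\alpha X^2+2(1-\kappa)w^2I,\qquad\kappa\tau W^t\one=-\one.
\end{equation}
Let $M=G_0-W^tHW-\kappa_0I=a_0I-2\kappa X^2+2(\kappa-\alpha)\diag(X^2)$. Expanding $X^2$ and using the definition of $\alpha$ gives
\[
\frac M{4\kappa\xi^2\nu}=Q-2\beta I+\Big[1-\Big(1-\frac\alpha\kappa\Big)\Big(1-\frac1m\Big)\Big]I-\frac\nu2\Big[Q^2-\Big(1-\frac\alpha\kappa\Big)\diag(Q^2)\Big].
\]
For $0<\alpha<\kappa$, the last two terms together have norm at most $\alpha/\kappa+1/m+\nu(11D)^2$.

Choose first $\xi$ large and then $\nu$ small, independently of $m$. Note that $\alpha\le1/(2\xi^2)$, that $\|X\|_\infty\le2\xi$ for small $\nu$, and that $\|X^2-\diag(X^2)\|_\infty=O(\xi^2\nu D)$. Thus for all large $m$ we can arrange that $0<\alpha<\min\{\kappa,1-\kappa\}$ and
\begin{equation}\label{eq:M}
Q-3\beta I\preceq\frac M{4\kappa\xi^2\nu}\preceq Q-\beta I,\qquad
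\|G_0-I\|_\infty+2\alpha\|X\|_\infty\le\epsilon.
\end{equation}
Summing each row and using $2w\le1$, we obtain
\begin{equation}\label{eq:rows}
\|G-I\|\le\|G-I\|_\infty\le1-\kappa+\epsilon.
\end{equation}
In particular, $G\succ0$. The eigenvalues of $H$ are $\alpha$, $2-2\kappa-\alpha$ and $1-\kappa$, so $H\succ0$. Also, $\|H^{-1}\|_\infty$ does not depend on $m$.

\medskip\noindent\textbf{Step 3: the design and the signal.}
Let $Z=\binom IW$. By \eqref{eq:W} and the choice of $G_0$, the positive definite matrix
\[
\Sigma=Z^tGZ=G_0-W^tHW+\kappa W^tW
\]
is diagonal. Its entries are bounded rationals with denominators $O(m^2)$. By Lagrange's theorem each entry is a sum of four rational squares, which exhaustive search finds in polynomial time. Hence $\Sigma=F^tF$ for a nonnegative rational matrix $F\in\mathbb R^{4N\times N}$ in which each column is supported on four rows of its own. Moreover, $\|F^t\one\|_\infty=O(1)$.

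The matrix $G-GZ\Sigma^{-1}Z^tG$ is positive semidefinite and annihilates $Z$. It can be written in polynomial time as $\Gamma^t\Gamma$ with $\Gamma$ rational. Indeed, take a rational $LDL^t$ factorization, write each pivot $i/j$ as $ij/j^2$, and split $ij$ into squares using its binary expansion. Then $\Gamma Z=0$, and the design
\begin{equation}\label{eq:Psi}
\Psi=\begin{pmatrix}F\Sigma^{-1}Z^tG\\\Gamma\end{pmatrix}
\qquad\text{satisfies}\qquad\Psi^t\Psi=G,\qquad\Psi Z=\begin{pmatrix}F\\0\end{pmatrix}.
\end{equation}
Let $t_0=(1+\tau)/2$. For a rational scale $\vartheta\in(0,1]$, define $x^\dag=G^{-1}f$, where
\[
f_v=\vartheta(t_0H\one+\kappa\tau\one),\qquad f_u=-W^tf_v-\sigma\bar\zeta F^t\one.
\]
Let $\eta'$ consist of the first $4N$ noise entries. Since $\Psi^ty=f+\Psi^t\eta$, \eqref{eq:Psi} gives
\begin{equation}\label{eq:ell}
\ell:=-Z^t\Psi^ty=F^t(\sigma\bar\zeta\one-\eta')\ge0.
\end{equation}
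Call a copy $a$ \emph{live} if $\ell_a=0$. These events are independent, and each has probability at least $\pi_0^4$.

\medskip\noindent\textbf{Step 4: a stationary point for an interval of $\lambda$.}
For a small rational constant $\omega>0$, suppose that
\begin{equation}\label{eq:range}
\vartheta\le\lambda\le(1+\omega)\vartheta,\qquad\|\Psi^t\eta\|_\infty\le\omega\lambda,\qquad2\sigma\|F^t\one\|_\infty\le\lambda.
\end{equation}
Define $x^0=(0,v^0)$ by
\[
v^0=H^{-1}\big((\Psi^ty)_v-\kappa\tau\lambda\one\big)=\vartheta t_0\one+H^{-1}\big(\kappa\tau(\vartheta-\lambda)\one+(\Psi^t\eta)_v\big).
\]
Then $\|v^0-t_0\lambda\one\|_\infty\le\big(t_0+(\kappa\tau+1)\|H^{-1}\|_\infty\big)\omega\lambda$. Fix $\omega<(1-\kappa)/2$ so small that all entries of $v^0$ lie in $(\lambda,\tau\lambda)$. By \eqref{eq:W} and \eqref{eq:ell}, the dual variable $d^0=\Psi^ty-Gx^0$ is
\[
d^0_v=\kappa\tau\lambda\one-\kappa v^0,\qquad
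d^0_u=(\Psi^ty)_u+W^tHv^0=\lambda\one-\ell\in[0,\lambda]^N.
\]
By \eqref{eq:pieces}, $x^0$ is a coordinate-wise minimizer. Its active Gram matrix is $H+\kappa I\succ\kappa I$.

\begin{lemma}\label{lem:others}
Under \eqref{eq:range}, every coordinate-wise minimizer $x=(u,v)\ne x^0$ satisfies $u\ge0$, $u\ne0$ and $u^tQu\le3\beta\|u\|^2$.
\end{lemma}
\begin{proof}
Let $d$ be the dual variable of $x$, and put $s=x+d$ and $s^0=x^0+d^0$. We have $d-d^0=-G(x-x^0)$ and $\|d-d^0\|_\infty\le2\lambda$. Hence \eqref{eq:rows} gives $\|x-x^0\|_\infty\le4\lambda/\kappa$. Further,
\[
s-s^0=-(G-I)(x-x^0),\qquad(1-\kappa)|x_i-x_i^0|\le|s_i-s_i^0|,
\]
where the inequality follows from \eqref{eq:opt} and the slopes of $S$. The $a$th coordinate in each of the last two blocks of $v$ interacts only with $u_a$, with coefficient $(1-\kappa)w$. It therefore differs from its value in $x^0$ by at most $w|u_a|$. The row of $u_a$ and \eqref{eq:M} now yield
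\[
|s_a-s_a^0|\le2(1-\kappa)w^2|u_a|+4\epsilon\lambda/\kappa\le\tfrac12|s_a-s_a^0|+4\epsilon\lambda/\kappa.
\]
So $|s_a-s_a^0|\le(1-\kappa)\lambda/2$. Since $s_a^0\ge0$, we get $s_a>-\lambda$, and thus $0\le u_a\le\lambda/2$.

Put $e=v-v^0-Wu$. The two blocks of the identity $d-d^0=-G(x-x^0)$ are
\[
(d-d^0)_v=-He-\kappa(v-v^0),\qquad(d-d^0)_u=-(M+\kappa_0I)u+W^tHe.
\]
The first block and \eqref{eq:mono} give $(v-v^0)^tHe\le0$, that is, $u^tW^tHe\le-e^tHe$. By \eqref{eq:pieces}, $d_a-d_a^0=\ell_a-\kappa_0u_a$ whenever $u_a>0$. Multiplying the second block by $u^t$, we find
\[
\ell^tu+u^tMu=u^tW^tHe\le-e^tHe.
\]
If $u=0$, then $e=0$ and $x=x^0$. Hence $u\ne0$ and $u^tMu\le0$, and \eqref{eq:M} completes the proof.
\end{proof}

\noindent\textbf{Step 5: the two cases.}
For a no-instance, Lemmas \ref{lem:gap} and \ref{lem:others} show that $x^0$ is the only coordinate-wise minimizer. It has $u=0$. It is also the global minimizer, since $J$ is coercive.

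For a yes-instance, fix a satisfying assignment and one true literal in each clause. Let $\phi$ be the fraction of clauses in which this literal has no live copy. Then $\E\phi\le\beta/2$, so by Hoeffding's inequality $\phi<\beta$ with probability at least $1-e^{-\beta^2m/2}$. This event does not involve $\lambda$. On it, let $u$ be the indicator vector of one live copy of the chosen literal in each clause that has one. Then $\ell^tu=0$ and $u^tQu=m\phi(1-\phi)=\phi\|u\|^2$. By \eqref{eq:M}, $u^tMu<0$. For small $t>0$, \eqref{eq:pieces} gives
\[
J(x^0+tZu)-J(x^0)=t\ell^tu+\tfrac{t^2}2u^t(\Sigma-\kappa_0I-\kappa W^tW)u=\tfrac{t^2}2u^tMu<0.
\]
Thus $x^0$ is not a local minimizer. By Lemmas \ref{lem:gap} and \ref{lem:others}, the $u$-part of every local minimizer has at least $m/2$ nonzero entries. This also proves Remark \ref{rem:verify}.

\medskip\noindent\textbf{Step 6: the whole interval.}
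Take the block diagonal design with one block for each scale $\vartheta_j=(1+\omega)^{-j}$, $0\le j\le\lceil\log R/\log(1+\omega)\rceil$. Then $m\le p\le Cm$, and \eqref{eq:rows} still holds. For $\lambda\in[1/R,1]$, choose a block with $\vartheta_j\le\lambda\le(1+\omega)\vartheta_j$, and let $\mathcal U(\lambda)$ be its set of $u$-coordinates.

By Hoeffding's inequality, $\|\Psi^t\eta\|_\infty\le2\sigma\sqrt{\log p}$ with probability at least $1-2/p$. For small $c$, this bound is at most $\omega/R$, and $2\sigma\|F^t\one\|_\infty\le1/R$. Hence \eqref{eq:range} holds in the chosen block for every $\lambda$. Since $J$ separates over the blocks, Step 5 and a union bound over the blocks prove (i) and (ii). If $\sigma=0$, all copies are live and there is no exceptional event.

Finally, the entries of $f_v$ lie in $[0,\tau+1]$. Its first two blocks are equal, so $\|W^tf_v\|_\infty\le2w(\tau+1)$ and $\|f_u\|_\infty\le\tau+3/2$. For $\vartheta=1$, the last entries of $f_v$ equal $(1-\kappa)t_0+\kappa\tau\ge2-\kappa$. Since $\|\Psi^t\eta\|_\infty<(1-\kappa)/2$, we obtain $1<\lambda_0\le\tau+2$. \qed

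\subsection{Proof of Theorem \ref{thm:easy}}\label{app:easy}

Throughout, $\lambda=1$, the parameters are those of \eqref{eq:param}, and $B\ge B_0$.

\medskip\noindent\textbf{Step 1: cost and accuracy of the sweeps.}
Changing one coordinate by $a$ in line 4 lowers $J$ by at least $(1-\kappa)a^2/2$. Each sweep except the last therefore lowers $J$ by at least $(1-\kappa)\varepsilon^2/(2p)$. Since $0\in\mathcal M$, the initial value is at most $\|y_t\|^2/2$. So there are at most $1+p\|y_t\|^2/((1-\kappa)\varepsilon^2)$ sweeps. As $\E\|y_t\|^2\le2B^3$ and $|\mathcal M|=O(K)$, the expected total cost is $B^{O(r)}$, as claimed.

Immediately after coordinate $i$ is updated, its dual variable equals $s_i-x_i$. The rest of the last sweep changes this dual variable by at most $\varepsilon$. Hence $x_t=S(s_t)$ and
\begin{equation}\label{eq:approx}
\|\Phi(s_t)-\Psi^ty_t\|_\infty\le\varepsilon,\qquad\text{where }\Phi(s)=s+(G-I)S(s).
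\end{equation}

\medskip\noindent\textbf{Step 2: passage to a forward walk.}
Given $T$ and the $g_i$, the starting point $y_0$ is Gaussian with covariance $\sigma^2I$ and mean $\Psi x^\dag-h\sum_{i\le T}g_i$. Replace this mean by $\Psi x^\dag$. The joint law of $(T,g,y_0)$ changes in total variation by at most
\[
\sigma^{-1}\E\Big\|h\sum_{i\le T}g_i\Big\|\le Bh_0\sqrt{2n}\le2B^{-3/2}.
\]
The data $y=y_T$ and the entire run are functions of $(T,g,y_0)$. At the price of this error, we may therefore assume that $y_0\sim\mathcal N(\Psi x^\dag,\sigma^2I)$, the $g_i$ and $T$ are independent, with $y_t=y_0+h\sum_{i\le t}g_i$. For the analysis we continue the loop up to time $3K$. Let $\mathcal F_t$ be generated by $y_0,\dots,y_t$. With ties broken by a fixed rule, everything computed up to time $t$ is $\mathcal F_t$-measurable.

\medskip\noindent\textbf{Step 3: the iterates move slowly.}
The function $e(x,y)=J(x;y)-\|y\|^2/2$ is affine in $y$, with gradient $-\Psi x$. Put $a_t=\E\,e(x_t,y_t)$. Since $J(x_t;y_t)\le J(0;y_t)$, we have $\|\Psi x_t\|\le2\|y_t\|$ and $-B^3\le a_t\le0$ for $t\le3K$.

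\begin{lemma}\label{lem:tie}
Let $x'$ be an $\mathcal F_t$-measurable point stored by the end of step $t$, and let $\Delta=e(x',y_t)-e(x_t,y_t)$. For $l\ge1$ with $t+l\le3K$,
\[
a_t-a_{t+l}\ge\E\Big(\frac{h\sqrt l}{\sqrt{2\pi}}\|\Psi(x'-x_t)\|-\Delta_+\Big)_+.
\]
\end{lemma}
\begin{proof}
Let $Y=(y_{t+l}-y_t)^t\Psi(x'-x_t)$. Both points are available in line 3 at time $t+l$, so
\[
e(x_{t+l},y_{t+l})\le\min\{e(x_t,y_{t+l}),e(x',y_{t+l})\}=e(x_t,y_{t+l})-(Y-\Delta)_+.
\]
The expectation of $e(x_t,y_{t+l})$ is $a_t$. Given $\mathcal F_t$, the variable $Y$ is centered Gaussian with standard deviation $h\sqrt l\,\|\Psi(x'-x_t)\|$. The conditional mean of $(Y-\Delta)_+$ is nonnegative and at least $\E(Y_+\mid\mathcal F_t)-\Delta_+$.
\end{proof}

In particular, $a_t$ is nonincreasing. Now take $x'=x_{t-l}$. Then $\Delta\ge0$ and $\E\Delta=a_{t-l}-a_t$, so
\[
\E\|\Psi(x_t-x_{t-l})\|\le\frac{\sqrt{2\pi}}{h\sqrt l}\,(a_{t-l}-a_{t+l}).
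\]
For $l\le K$, the average of $a_{t-l}-a_{t+l}$ over $K<t\le2K$ is at most $2lB^3/K$. With the integers $l_j=(h_j/h)^2$, we conclude that
\begin{equation}\label{eq:holder}
\E\|\Psi(x_T-x_{T-l_j})\|\le6B^9h_j,\qquad1\le j\le r.
\end{equation}
Let $\mathcal S$ be the event that $\|x_t\|_0\le k$ for all $t\le T$. On $\mathcal S$, Assumption \ref{ass:gauss} and \eqref{eq:approx} give
\[
\|s_T-s_{T-l_j}\|_\infty\le(B+1)\|\Psi(x_T-x_{T-l_j})\|+\|y_T-y_{T-l_j}\|+2\varepsilon.
\]
By \eqref{eq:holder}, the right side has mean at most $B^{11}h_j$. Set $\delta_j=B^{13}h_j$. Markov's inequality yields
\begin{equation}\label{eq:slow}
\mathbb P\big(\mathcal S,\ \|s_T-s_{T-l_j}\|_\infty>\delta_j\big)\le B^{-2}.
\end{equation}

\medskip\noindent\textbf{Step 4: no coordinate is near a breakpoint.}
The \emph{pattern} of $s\in\mathbb R^p$ records the piece of $S$ that contains each $s_i$. It determines the support of $S(s)$. We call a pattern \emph{sparse} if this support has at most $k$ elements.

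\begin{lemma}\label{lem:anti}
Fix a sparse pattern and integers $0\le j<r$ and $1\le q\le k$. Let $y'$ be Gaussian with any mean and with covariance at least $h_j^2I$. With probability at least $1-B^{-3q}$, no vector $s$ with this pattern both satisfies $\|\Phi(s)-\Psi^ty'\|_\infty\le\varepsilon$ and has $q$ coordinates within $2\delta_{j+1}$ of a breakpoint.
\end{lemma}
\begin{proof}
Put $\delta=2\delta_{j+1}=2B^{-7}h_j\ge\varepsilon$. There are at most $(6p)^q$ choices of the $q$ coordinates and their breakpoints. Fix one, and let $\mathcal E$ be the union of these coordinates with the support of the pattern. Then $|\mathcal E|\le2k$.

On the given pattern, $\Phi(s)_{\mathcal E}$ agrees with an affine function of $s_{\mathcal E}$ whose linear part has norm at most $2p/(1-\kappa)$. Setting the $q$ coordinates equal to their breakpoints confines the value of this function to a fixed affine subspace of $\mathbb R^{\mathcal E}$ of codimension at least $q$. So if $s$ exists, then $\Psi_{\mathcal E}^ty'$ lies within $\varrho=3p^{3/2}\delta/(1-\kappa)$ of that subspace.

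The covariance of $\Psi_{\mathcal E}^ty'$ is at least $\mu^2h_j^2I$. Its projection onto $q$ orthonormal normals of the subspace therefore has density at most $(2\pi\mu^2h_j^2)^{-q/2}$. The probability for the fixed choice is thus at most $(\varrho/(\mu h_j))^q$. Summing over the choices gives
\[
\Big(\frac{36p^{5/2}B^{-7}}{(1-\kappa)\mu}\Big)^q\le B^{-3q}.\qedhere
\]
\end{proof}

Let $m_j$ be the number of coordinates of $s_T$ within $2\delta_j$ of a breakpoint, and let $q_j=\lceil k/b^{j-1}\rceil$. Then $q_1=k$, $q_r=1$ and $q_j\le bq_{j+1}$. There are at most $(7p)^k$ sparse patterns. Given $T$, the vector $y_T$ is Gaussian with covariance at least $h_0^2I$. Lemma \ref{lem:anti} with $j=0$ gives
\begin{equation}\label{eq:start}
\mathbb P(\mathcal S,\ m_1\ge q_1)\le(7pB^{-3})^k\le7B^{-2}.
\end{equation}

For $1\le j<r$, condition on $T$ and $\mathcal F_{T-l_j}$. Then $y_T$ is Gaussian with covariance $h_j^2I$. The set $\mathcal K$ of coordinates of $s_{T-l_j}$ within $\delta_j$ of a breakpoint is determined by the conditioning. Suppose that $\mathcal S$ holds, that $\|s_T-s_{T-l_j}\|_\infty\le\delta_j$, and that $m_j<q_j$. Then $|\mathcal K|\le m_j<q_j$, and the patterns of $s_T$ and $s_{T-l_j}$ agree outside $\mathcal K$. So the pattern of $s_T$ belongs to a family of sparse patterns that is fixed by the conditioning and has at most $7^{q_j}\le B^{q_{j+1}}$ members. Applying Lemma \ref{lem:anti} to each member and adding \eqref{eq:slow}, we get
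\[
\mathbb P(\mathcal S,\ m_j<q_j,\ m_{j+1}\ge q_{j+1})\le B^{-2q_{j+1}}+B^{-2}\le2B^{-2}.
\]
Together with \eqref{eq:start}, this proves
\begin{equation}\label{eq:margin}
\mathbb P(\mathcal S,\ m_r\ge1)\le(2r+7)B^{-2}.
\end{equation}

\medskip\noindent\textbf{Step 5: the Hessian is positive definite.}
Let $\mathcal D_t\in\mathcal F_t$ be the event that $\|x_t\|_0\le k$, that all coordinates of $s_t$ are farther than $2\delta_r$ from the breakpoints, and that $H_t-\theta I$ is not positive definite. The nonzero slopes of $S$ are at least one. So on $\mathcal D_t$, each nonzero entry of $x_t$ can move by $2\delta_r$ without leaving its polynomial piece of $\rho$. In that region $J$ is quadratic in the active variables, with Hessian $H_t$. By \eqref{eq:approx}, $\|\nabla_\calA J(x_t;y_t)\|_\infty\le\varepsilon$. The point $x'=x_t+h_rv$ stored in line 6 therefore satisfies
\[
\Delta\le p\varepsilon h_r+\tfrac12p\theta h_r^2\le B^{-2}hh_r,\qquad\|\Psi(x'-x_t)\|\ge h_r/B.
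\]
Lemma \ref{lem:tie}, with $l=1$ and with $x'=x_t$ outside $\mathcal D_t$, gives $a_t-a_{t+1}\ge\mathbb P(\mathcal D_t)\,hh_r/(4B)$. The average of the left side over $K<t\le2K$ is at most $B^3/K=B^9h^2$. Hence
\begin{equation}\label{eq:hess}
\mathbb P(\mathcal D_T)\le4B^{10}h/h_r=4B^{-10}.
\end{equation}

\medskip\noindent\textbf{Step 6: the Newton step is exact.}
Suppose that $m_r=0$ and $H_T\succ\theta I$. Then $\|x^*-x_T\|\le\sqrt p\,\varepsilon/\theta\le h_r$. Every active coordinate stays in the interior of its piece, so $\nabla_\calA J(x^*;y)=0$. For $i\in\calI$ we have $|(s_T)_i|<1-2\delta_r$, and \eqref{eq:approx} gives
\[
|\psi_i^t(y-\Psi x^*)|\le1-2\delta_r+\varepsilon+\sqrt p\,h_r<1.
\]
Thus $x^*$ satisfies all hypotheses of Lemma \ref{lem:local}.

\medskip\noindent\textbf{Step 7: sparsity of the iterates.}
If $k=p$, then $\mathcal S$ always holds. Consider the second alternative in \eqref{eq:sparse}. By Doob's inequality, $\max_{t\le2K}\|y_t-y_0\|<1/2$ except with probability $8nh_0^2\le8B^{-5}$. In that case $\|y_t\|<\|y\|+1$ for all $t\le T$.

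The function $(\rho')^2+2\rho$ tends to $1$ at $0^+$, and it is nondecreasing on $(0,\infty)$ because $\rho'\ge0$ and $\rho''\ge-\kappa>-1$. Let $x=x_t$ and $d=\Psi^t(y_t-\Psi x)$. By \eqref{eq:approx}, $d_i^2+2\rho(x_i)\ge1-2\varepsilon\ge1/2$ whenever $x_i\ne0$. If there were $k$ such indices, summing over them and using $L\ge1$ would give
\[
\frac k2\le L^2\|y_t-\Psi x\|^2+2\sum_i\rho(x_i)\le2L^2J(x;y_t)\le L^2\|y_t\|^2<\frac k2.
\]
This is impossible, so $\mathcal S$ holds.

Adding the error from Step 2, the bounds \eqref{eq:margin} and \eqref{eq:hess}, and the exceptional probability of this step, the failure probability is at most
\[
2B^{-3/2}+(2r+7)B^{-2}+4B^{-10}+8B^{-5}\le1/B,
\]
since $r\le2+\log_2B$ and $B\ge B_0$. \qed

\end{document}
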